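\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\title{On space-time FEM for parabolic time-optimal control problems with mixed constraints: error estimates for almost every target ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We study the time-optimal control of the heat equation into an $L^2$-ball under a mixed pointwise constraint, on a smooth bounded convex domain in dimension two or three. Khanh and Kien derived space-time finite element error estimates for this problem from a second-order sufficient condition. We observe that this condition is never satisfied. We then prove error estimates which need no second-order, Slater or structural condition and which hold for almost every target ball. This means all centres in a prevalent subset of $H_0^1(\Omega)$ and almost all radii for which the problem is feasible and nontrivial. Up to logarithms, the optimal time converges with order $\tau+h^2$, and the control in $L^1$ and the terminal state in $L^2$ converge with order $\tau^{2/3}+h$. The main step is to show that, for these data, the set where the adjoint state has modulus at most $\eps$ has measure $O(\eps|\log\eps|^3)$. Thus the structural assumption of bang-bang control holds for almost every target ball with every exponent below one.}

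\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded convex domain with boundary $\Gamma$ of class $C^\infty$. We put $V=H_0^1(\Omega)$ and $Q_T=\Omega\times(0,T)$, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Given $y_0,y_\Omega\in V$ and numbers $a<b$, $\alpha\ge0$, $\lambda>0$, we study the problem
\[
(P)\qquad T\to\min\quad\text{s.t.}\quad
\begin{cases}
\partial_ty-\Delta y=w\ \text{ in }Q_T,\quad y|_\Gamma=0,\quad y(0)=y_0,\\
\|y(T)-y_\Omega\|\le\lambda,\quad a\le w+\alpha y\le b\ \text{ a.e. in }Q_T.
\end{cases}
\]
In the variables $\zeta(x,s)=y(x,Ts)$ and $v(x,s)=(w+\alpha y)(x,Ts)$ it takes the following form, for which we keep the name used in \cite{KK}:
\[
(P'')\qquad T\to\min\quad\text{s.t.}\quad
\begin{cases}
\partial_s\zeta-T\Delta\zeta+\alpha T\zeta=Tv\ \text{ in }Q_1,\quad \zeta|_\Gamma=0,\quad\zeta(0)=y_0,\\
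\|\zeta(1)-y_\Omega\|\le\lambda,\quad a\le v\le b\ \text{ a.e. in }Q_1.
\end{cases}
\]

Space-time discretizations of such problems, with time step $\tau$ and mesh size $h$, were analysed by Bonifacius, Pieper and Vexler, with a Tikhonov term in \cite{BPV0} and without it in \cite{BPV}. Under a linearized Slater condition, \cite{BPV} gives the order $\tau+h^2$, up to a logarithm, for the optimal time of the variational discretization. The algebraic rates for the control in \cite{BPV} require in addition the \emph{structural assumption}
\begin{equation}\label{SA}
\big|\{|\varphi_*|\le\eps\}\big|\le C\eps^\kappa
\end{equation}
on the optimal adjoint state $\varphi_*$, which is familiar from elliptic problems \cite{DH}. In \cite{BPV} it is tested numerically, and the correct value of $\kappa$ for distributed controls is left open. Khanh and Kien \cite{KK} discretized $(P'')$ with controls that are continuous and piecewise linear in space. Their main error estimates \cite[Theorem 3.1(ii)]{KK} avoid \eqref{SA}. They assume instead the Slater condition and a strong second-order sufficient condition. The latter can never hold (Proposition \ref{void}), so these estimates do not apply to any data.

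Our aim is to obtain algebraic rates for the scheme of \cite{KK} without any assumption on the unknown solution. We prove that \eqref{SA} holds with every $\kappa<1$ for almost every target ball (Theorem \ref{aeball}). No exponent $\kappa>1$ is ever possible. This yields Theorem \ref{main}. With logarithms suppressed, the orders compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
&\cite{KK}, second-order condition&Theorem \ref{main}, almost every ball\\
\midrule
optimal time&$\tau+h$&$\tau+h^2$\\
control in $L^q(Q_1)$&$(\tau+h)^{1/q}$, $q\ge2$&$(\tau^{2/3}+h)^{1/q}$, $q\ge1$\\
state in $L^2(Q_1)$&$(\tau+h)^{1/2}$&$(\tau^{2/3}+h)^\vartheta$\\
\bottomrule
\end{tabular}
\end{center}
Here $\vartheta<1$ is arbitrary if $N=2$, and $\vartheta<9/10$ is arbitrary if $N=3$. No relation between $\tau$ and $h$ is needed. The order $h$ for the control in $L^1$ is optimal unless the optimal control of $(P'')$ is constant.

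The result has three limitations. First, ``almost every'' refers to Lebesgue measure for the radius and to prevalence \cite{Chr,HSY} for the centre. An arbitrarily small Gaussian perturbation, of the form \eqref{W} below, turns any centre into a good one with probability one, but we say nothing about a prescribed centre such as $y_\Omega=0$. Second, our exponent of $\tau$ for the control is smaller than the one stated in \cite{KK}, and we do not know whether it is optimal. It is immaterial when $\tau\le Ch^{3/2}$. Third, we take $\Gamma$ smooth, whereas \cite{KK} takes it of class $C^2$.

Genericity of the bang-bang property itself has been studied in \cite{DW}. For $(P'')$ this property always holds, and the issue is its quantitative form \eqref{SA}. For a nondegenerate Gaussian field one would use a bound for the density of its values. The adjoint state, however, depends on the centre through the projection onto the reachable set, and this nonlinear map could concentrate probability on degenerate functions. We separate transversal zeros from nearly critical ones, as in Bulinskaya's lemma on random fields (see \cite{AW}). The new ingredient is a convexity estimate for perturbations of the centre along heat kernels. It bounds the concentration by the very measure that we want to estimate, with a coefficient whose mean is small. From \cite{BK} we borrow the description of the optimal time by a distance function. The passage from \eqref{SA} to growth in $L^1$ is as in \cite{DH,BPV}.

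Section 2 deals with the continuous problem and proves the measure estimate. Section 3 introduces the discretization, proves the error estimates and discusses their sharpness.

\section{Results for the continuous problem}

\subsection{State equation and distance function}

Let $A=-\Delta+\alpha$ with domain $H^2(\Omega)\cap V$, let $S(t)=e^{-tA}$, and let $\U=\{v\in L^\infty(Q_1):a\le v\le b\}$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. The state of $(P'')$ is
\begin{equation}\label{duh}
\zeta(T,v)(s)=S(Ts)y_0+T\int_0^sS(T(s-s'))v(s')\,ds'.
\end{equation}
The kernel of $S(t)$ is positive and lies below the Gauss kernel. Together with the rescaled interior and boundary estimates for the heat equation \cite[Chapter IV]{LSU}, this gives, for $t$ in bounded intervals,
\begin{equation}\label{heat}
\|S(t)\psi\|_\infty\le Ct^{-N/4}\|\psi\|,\qquad
\|\nabla^k\partial_t^jS(t)\psi\|_\infty\le C_{jk}t^{-j-k/2}\|\psi\|_\infty .
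\end{equation}
Since $tAS(t)$ is bounded, $T\mapsto\zeta(T,v)$ is locally Lipschitz on $(0,\infty)$, uniformly in $v\in\U$, with values in $L^\infty(0,1;L^2(\Omega))$. The same is true with values in $L^\infty(Q_1)$ if $y_0$ is bounded.

Fix $T>0$, put $M=(b-a)/2$, and consider the bounded, closed, convex and symmetric set
\[
Z=\Big\{\int_0^TS(r)u(r)\,dr:\ |u|\le M\text{ a.e. in }Q_T\Big\}\subset L^2(\Omega).
\]
For $f\in L^2(\Omega)$ let $z(f)$ be the projection of $f$ onto $Z$, and put
\[
p(f)=f-z(f),\qquad \varphi_f(x,r)=\big(S(r)p(f)\big)(x),\quad(x,r)\in Q_T.
\]

\begin{lemma}\label{convex}
Let $f,f'\in L^2(\Omega)$, $p=p(f)$ and $p'=p(f')$.

$(i)$ $\|p'-p\|^2\le(f'-f,p'-p)$.

$(ii)$ If $p\ne0$, then $\varphi_f\ne0$ a.e., and $u=M\sign\varphi_f$ is the only function with $|u|\le M$ that represents $z(f)$. In particular, $p=p'\ne0$ implies $f=f'$.

$(iii)$ For every $\psi\in L^2(\Omega)$, with $S\psi(x,r)=(S(r)\psi)(x)$,
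\begin{equation}\label{key}
(f'-f,\psi)\le\tfrac14\|\psi\|^2+2M\int_{\{|\varphi_f|\le|S\psi|\}}|S\psi|\,dx\,dr+(f'-f,p'-p).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z(f)$ and $z'=z(f')$. Then $(z-z',p)\ge0$ and $(z'-z,p')\ge0$, which gives $(i)$. Let $u$ represent $z$. As $z$ maximizes $(\cdot,p)$ over $Z$, we have $u\varphi_f=M|\varphi_f|$ a.e. If $p\neq0$, then $S(r)p$ is a nonzero real analytic function in $\Omega$ for each $r>0$. This proves $(ii)$.

For $(iii)$, note that
\[
(z'-z,p+\psi)\le\int_{Q_T}\big(M|\varphi_f+S\psi|-u(\varphi_f+S\psi)\big)\,dx\,dr.
\]
The integrand is at most $2M|S\psi|$ and vanishes where $|S\psi|<|\varphi_f|$. Now add the inequalities $(z-z',p)\le(z'-z,p'-p)$ and $(p'-p,\psi)\le\|p'-p\|^2+\frac14\|\psi\|^2$.
\end{proof}

The states reachable at time $T$ form the set $\zeta(T,\frac{a+b}2)(1)-Z$. Therefore
\begin{equation}\label{dist}
\Lambda(T):=\min_{v\in\U}\|\zeta(T,v)(1)-y_\Omega\|=\|p(f)\|\quad\text{for}\quad f=\zeta\big(T,\tfrac{a+b}2\big)(1)-y_\Omega .
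\end{equation}
The function $\Lambda$ is locally Lipschitz on $(0,\infty)$, and $\Lambda(0+)=\|y_0-y_\Omega\|$. Up to one value of $\lambda$, the following assumption says that $(P'')$ is feasible and that $y_0$ lies outside the target.

\medskip
\noindent$(A1)$\quad $\inf_{T>0}\Lambda(T)<\lambda<\|y_0-y_\Omega\|$.
\medskip

Under $(A1)$ the optimal time is $T_*=\min\{T>0:\Lambda(T)\le\lambda\}$, and $\Lambda(T_*)=\lambda$. By Lemma \ref{convex}$(ii)$, the globally optimal solution $(T_*,\zeta_*,v_*)$ is unique. With $p_*=\zeta_*(1)-y_\Omega\in V$ and $\varphi_*(\cdot,r)=S(r)p_*$, it satisfies
\begin{equation}\label{bang}
v_*(x,s)=\tfrac{a+b}2-M\sign\varphi_*\big(x,T_*(1-s)\big).
\end{equation}
Up to a constant factor and this change of time, $\varphi_*$ is the adjoint state.

\subsection{The strong second-order condition}

Put $Bv=T_*\int_0^1S(T_*(1-s))v(s)\,ds$. Applied to directions with zero time component, the condition of \cite[Theorem 2.1]{KK} implies that, for some $\gamma>0$,
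\begin{equation}\label{SSC}
\|Bv\|^2\ge\gamma\|v\|_{L^2(Q_1)}^2\quad\text{whenever $v\ge0$ on $\{v_*=a\}$ and $v\le0$ on $\{v_*=b\}$.}
\end{equation}
It is well known that $L^2$-coercivity is not to be expected without a Tikhonov term \cite{Casas}. Here the verification is short.

\begin{proposition}\label{void}
Condition \eqref{SSC} fails for every $T_*>0$ and $v_*\in\U$.
\end{proposition}

\begin{proof}
Take $v$ with the required signs such that $|v|=1$ for $s<\eps$ and $v=0$ for $s>\eps$. Then $\|Bv\|^2\le T_*^2|\Omega|\eps^2$, whereas $\|v\|_{L^2(Q_1)}^2=|\Omega|\eps$.
\end{proof}

\subsection{Auxiliary estimates}

In this subsection $T>0$ is fixed. Let $d(x)=\operatorname{dist}(x,\Gamma)$ and $\omega(\cdot,r)=S(r)1$. Comparison with the first Dirichlet eigenfunction of an interior ball of radius $c\sqrt r$ gives
\begin{equation}\label{omega}
c\min\{1,d(x)/\sqrt r\}\le\omega(x,r)\le1\quad\text{in }Q_T.
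\end{equation}
For $\psi\in L^2(\Omega)$ put $U_\psi=S\psi/\omega$.

Cover $\overline\Omega$ by the images of finitely many smooth embeddings $\Psi:[0,1]^N\to\overline\Omega$, called charts, with coordinates $X=(X',X_N)$. We choose them so that each chart either has its image in $\Omega$ or satisfies $d(\Psi(X))=c_0X_N$. Then $\omega\ge cX_N$ in every chart. In a given chart define
\[
D_0=\mathrm{id},\qquad D_i=\sqrt r\,\partial_{X_i}\quad(1\le i<N),\qquad D_N=r\partial_r .
\]
For $\xi=(\Psi(X),r)\in Q_T$ define $g_i=g_i(\xi)\in L^2(\Omega)$ by
\[
(\psi,g_i)=D_iU_\psi(\xi)\quad\text{for all }\psi\in L^2(\Omega).
\]
Thus $g_0$ is the heat kernel with pole $\Psi(X)$, normalized so that $(1,g_0)=1$.

\begin{lemma}\label{jets}
The following statements hold, with constants independent of $\xi=(x,r)$.

$(i)$ $|\nabla^k\partial_r^jU_\psi(\xi)|\le C_{jk}r^{-j-k/2}\|S(r/2)\psi\|_\infty$.

$(ii)$ For $0\le i\le N$, real $k\ge0$ and $0<t\le T$,
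\[
\|g_i\|_1\le C,\qquad\|A^kg_i\|\le C_kr^{-k-N/4},\qquad\|S(t)Ag_i\|_1\le C/(t+r).
\]

$(iii)$ $g_0$ and $g_N$ are linearly independent.

$(iv)$ There is $r_0\in(0,\frac12]$ such that $\|\sum_{i=0}^Nt_ig_i\|\ge c|t|r^{-N/4}$ for all $t\in\R^{N+1}$ if $r\le r_0$.
\end{lemma}

\begin{proof}
$(i)$ By \eqref{heat}, $S\psi$ satisfies the asserted bounds, and so does $\omega$ with $\psi=1$. Where $\omega\ge c$ we use the quotient rule. The remaining points lie in boundary charts and have $d(x)\le\sqrt r$. There we write each of the functions $F=S\psi$ and $F=\omega$ as
\[
F=X_Nr^{-1/2}\widetilde F,\qquad\widetilde F=\sqrt r\int_0^1(\partial_{X_N}F)(X',tX_N,r)\,dt.
\]
The functions $\widetilde F$ obey the same bounds, and $\widetilde\omega\ge c$ by \eqref{omega}. So the quotient rule applies again.

$(ii)$ Use duality, applying $(i)$ and \eqref{heat} to $\psi$, $A^k\psi$ and $AS(t)\psi$.

$(iii)$ We have $g_N=-rAg_0-r(\partial_r\omega/\omega)(\xi)g_0$. If $g_0$ and $g_N$ were dependent, $g_0$ would be an eigenfunction of $A$, and all eigenfunctions for the other eigenvalues would vanish at $x$. Evaluation at $x$ would then be continuous on $C_c^\infty(\Omega)$ for the $L^2$-norm, which is false.

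$(iv)$ Suppose not. Then there are points $\xi_n=(x_n,r_n)$ in one chart with $r_n\to0$, and unit vectors $t^n\to t$, such that
\begin{equation}\label{contra}
r_n^{N/4}\Big\|\sum_it_i^ng_i(\xi_n)\Big\|\to0.
\end{equation}
We may assume that $d(x_n)/\sqrt{r_n}$ has a limit in $[0,\infty]$. Rescale space by $\sqrt{r_n}$ and time by $r_n$. The origin is placed at $x_n$ if the limit is infinite, and at the nearest boundary point otherwise. After a rotation and along a subsequence, the domains converge to $\widehat\Omega=\R^N$ or $\widehat\Omega=\{\hat x_N>0\}$, and the points $\xi_n$ converge to some $(\hat x^0,1)$. Moreover, the vectors $\partial_{X_i}\Psi$, $i<N$, converge to a basis $b_1,\dots,b_{N-1}$ of $\{\hat x_N=0\}$.

Take $\hat\psi\in C_c^\infty(\widehat\Omega)$ and let $\psi_n$ be the corresponding function on $\Omega$. Then $\|\psi_n\|=r_n^{N/4}\|\hat\psi\|_{L^2}$. By \eqref{heat} and uniqueness of bounded solutions, the rescaled functions $S\psi_n$ and $\omega$ converge to the solutions $\hat\varphi$ and $\hat\omega$ of the Dirichlet heat equation in $\widehat\Omega$ with initial values $\hat\psi$ and $1$. By $(i)$, their quotients converge with all derivatives, locally uniformly up to the boundary for positive times. Hence \eqref{contra} gives
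\[
\Big(t_0+\sum_{1\le i<N}t_i\,b_i\cdot\nabla+t_N\partial_{\hat r}\Big)\frac{\hat\varphi}{\hat\omega}(\hat x^0,1)=0.
\]
By the Gaussian decay of the explicit heat kernel of $\widehat\Omega$, this identity extends to polynomial initial values. Let $P$ be a linear combination of $1,\hat x_1,\dots,\hat x_{N-1},\hat x_1^2+2\hat r$. We may take $\hat\varphi=P$ in the whole space and $\hat\varphi=\hat x_NP$ in the half-space. In both cases $\hat\varphi/\hat\omega$ is $P$ times a fixed smooth positive function. The value and the $N$ relevant derivatives of $P$ at $(\hat x^0,1)$ can be prescribed freely. Thus $t=0$, a contradiction.
\end{proof}

Put $\theta=19/20$. For $R\ge1$ and $0<\eta\le1$ define the closed bounded sets
\begin{align*}
\F_R&=\{f\in L^2(\Omega):R^{-1}\le\|p(f)\|\le R\},\\
\Sigma(\xi,\eta)&=\{f\in\F_R:|D_iU_{p(f)}(\xi)|\le\eta r^\theta\text{ for }0\le i\le N\}.
\end{align*}
So $f\in\Sigma(\xi,\eta)$ means that $\xi$ is nearly a critical zero of $U_{p(f)}$. The other points are handled deterministically.

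\begin{lemma}\label{regular}
Let $f\in\F_R$ and $\eps>0$, and fix a chart and $X_N\in(0,1]$. The set of $(X',r)$ such that $|U_{p(f)}(\xi)|\le\eps$ and $f\notin\Sigma(\xi,\eta)$ has $N$-dimensional measure at most $C_{R,\eta}\eps$.
\end{lemma}

\begin{proof}
If $F\in C^{k+1}(I)$ on an interval $I$ and $|F^{(k+1)}|\le L$, then for $\gamma>0$
\begin{equation}\label{oneD}
\big|\{|F|\le\eps,\ |F'|>\gamma\}\big|\le C_k\frac\eps\gamma\Big(1+|I|(L/\gamma)^{1/k}\Big).
\end{equation}
Indeed, divide $I$ into intervals of length at most $(\gamma/4L)^{1/k}$. On each of them $F'$ is within $\gamma/4$ of a polynomial $P$ of degree less than $k$. The set $\{|P|>\gamma/2\}$ contains $\{|F'|>\gamma\}$ and consists of at most $2k$ intervals. On each of these $|F'|\ge\gamma/4$, so each contributes at most $8\eps/\gamma$.

Write $U=U_{p(f)}$. At every point under consideration, $|D_iU|>\eta r^\theta$ for some $i$. If $i=0$, then $r\le\min\{T,(\eps/\eta)^{1/\theta}\}\le C\eps$.

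If $1\le i<N$, apply \eqref{oneD} in the variable $X_i/\sqrt r$, with $k=100$ and $\gamma=\eta r^\theta$. By Lemma \ref{jets}$(i)$ we may take $L=CRr^{-N/4}$. Since $\theta+(\theta+N/4)/k<0.97$, the relevant values of $X_i$ have measure at most $C\eps r^{-0.97}$. This bound is integrable in $r$.

If $i=N$, apply \eqref{oneD} on each interval $[\rho,2\rho]$, $\rho=2^{-j}T$, in the variable $r/\rho$ and with $\gamma=\eta\rho^\theta/2$. The relevant values of $r$ have measure at most $C\eps\rho^{0.03}$, which is summable in $j$.
\end{proof}

We now introduce the random perturbation. Let $(\mu_k,e_k)$ be the eigenvalues and orthonormal eigenfunctions of $A$, let $\chi_k$ be independent standard normal variables, and let $\varsigma>0$ be arbitrary. Put
\begin{equation}\label{W}
W=\varsigma\sum_{k\ge1}\mu_k^{-\nu}\chi_ke_k,\qquad\nu=\frac N4+\frac9{16}.
\end{equation}
By Weyl's law $\sum\mu_k^{1-2\nu}<\infty$, so $W\in V$ almost surely.

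\begin{lemma}\label{singular}
Let $f_0\in L^2(\Omega)$. Let $\Theta(\xi,\eta)$ be the supremum of $\E F(f_0+W)$ over all Borel functions $F\ge0$ on $L^2(\Omega)$ which vanish outside $\Sigma(\xi,\eta)$ and satisfy
\[
\int_\R F\big(f+tg_0(\xi)\big)\,dt\le1\quad\text{for every }f\in L^2(\Omega).
\]
Then $\Theta(\xi,\eta)\le Cr^{-9/10}$ with $C$ independent of $\xi$ and $\eta$. Moreover, $\Theta(\xi,\eta)\to0$ as $\eta\to0$ for each $\xi$.
\end{lemma}

\begin{proof}
Let $J\subset\{0,\dots,N\}$ contain $0$, and suppose that the $g_i$, $i\in J$, are linearly independent. Projecting the white noise $\sum\chi_ke_k$ onto the span of the $A^\nu g_i$, we obtain $W=W'+\sum_{i\in J}t_ig_i$, where the Gaussian vector $t$ is independent of $W'$. Its covariance is the inverse of the Gram matrix of the vectors $\varsigma^{-1}A^\nu g_i$. By Hadamard's inequality its density is at most $C\prod_{i\in J}\|A^\nu g_i\|$. Let
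\[
K_\eta=\Big\{t\in\R^J:f_0+W'+\sum_{i\in J}t_ig_i\in\Sigma(\xi,\eta)\Big\}.
\]
Condition on $W'$ and integrate first in $t_0$. With Lemma \ref{jets}$(ii)$ this gives
\begin{equation}\label{cond}
\Theta(\xi,\eta)\le Cr^{-|J|(N/2+9/16)}\,\E\big[(\diam K_\eta)^{|J|-1}\big].
\end{equation}
For $J=\{0\}$ the last factor is $1$, which proves the first assertion for $r\ge r_0$.

For $r<r_0$ take $J=\{0,\dots,N\}$. Let $t,t'\in K_\eta$, let $f,f'$ be the corresponding elements of $\Sigma(\xi,\eta)$, and put $g=f'-f$ and $L=|t'-t|$. Lemma \ref{jets}$(ii)$, $(iv)$ and Nash's inequality $\|g\|^{2+4/N}\le C\|\nabla g\|^2\|g\|_1^{4/N}$ give
\[
r(g,Ag)\ge cL^2r^{-N/2},\qquad r^2\|Ag\|^2\le CL^2r^{-N/2},\qquad
\int_0^T\|S(r')Ag\|_1\,dr'\le CL|\log r|.
\]
Also $(g,p(f')-p(f))\le CLr^\theta$, by the definition of $\Sigma(\xi,\eta)$. Insert $\psi=\gamma rAg$ in \eqref{key}, with a small constant $\gamma>0$. This yields
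\[
L^2r^{-N/2}\le CL\big(r|\log r|+r^\theta\big),
\]
so $\diam K_\eta\le Cr^{N/2+\theta}$. The resulting exponent of $r$ in \eqref{cond} is
\[
N\Big(\frac N2+\theta\Big)-(N+1)\Big(\frac N2+\frac9{16}\Big)=-\frac{9(N+5)}{80}\ge-\frac9{10}.
\]

For the second assertion take $J=\{0,N\}$, as Lemma \ref{jets}$(iii)$ allows. The sets $K_\eta$ are compact and nested, and their diameters are bounded independently of $W'$. Two points of their intersection give $f,f'\in\F_R$ with $(f'-f,p(f')-p(f))=0$. Then $f=f'$ by Lemma \ref{convex}$(i)$, $(ii)$. Hence $\diam K_\eta\to0$, and we conclude from \eqref{cond} by dominated convergence.
\end{proof}

\subsection{The structural assumption for almost every target}

\begin{theorem}\label{measure}
Let $T>0$, $f_0\in L^2(\Omega)$ and $f=f_0+W$. Almost surely, either $p(f)=0$ or there is $C=C(f)$ such that
\begin{equation}\label{meas}
\big|\{\xi\in Q_T:|\varphi_f(\xi)|\le\eps\}\big|\le C\eps|\log\eps|^3\quad\text{for all }0<\eps\le\tfrac12 .
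\end{equation}
\end{theorem}

\begin{proof}
We write $\PP$ for the law of $f_0+W$. For any $f\in L^2(\Omega)$ put
\[
m(f,\eps)=\big|\{\xi\in Q_T:|U_{p(f)}(\xi)|\le\eps\}\big|,\qquad
\eps_n=4^{-n},\qquad k_n(f)=m(f,\eps_n)/\eps_n .
\]

\emph{Step 1: an estimate on lines.} Fix $f$ and $\xi$, and let $f^t=f+tg_0(\xi)$ and
\[
\phi(t)=U_{p(f^t)}(\xi)=(p(f^t),g_0).
\]
By Lemma \ref{convex}$(i)$, $\phi$ is nondecreasing and Lipschitz. Apply \eqref{key} to $f^t$ and $f^{t'}$ with the constant function $\psi=4\eps\sign(t'-t)$. Since $(1,g_0)=1$ and $|S\psi|=4\eps\omega\le4\eps$, we get
\[
4\eps|t'-t|\le4|\Omega|\eps^2+8M\eps\,m(f^t,4\eps)+|t'-t|\,|\phi(t')-\phi(t)|.
\]
Thus, with $C_0=\max\{2|\Omega|,4M\}$,
\begin{equation}\label{line}
|\phi(t')-\phi(t)|\le2\eps\quad\Longrightarrow\quad|t'-t|\le C_0\big(\eps+m(f^t,4\eps)\big).
\end{equation}

\emph{Step 2: $\liminf_nk_n<\infty$ almost surely on $\F_R$.} Define
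\[
F_{n,\xi}(f)=\frac{\mathbf 1\{f\in\Sigma(\xi,\eta),\ |U_{p(f)}(\xi)|\le\eps_n\}}{\eps_n+m(f,4\eps_n)},\qquad
\Xi_n(f)=\sum_{\text{charts}}\int F_{n,\xi}(f)\,d\xi .
\]
On any line $f^t$, \eqref{line} shows that the length of the interval $\{|\phi|\le\eps_n\}$ is at most $2C_0(\eps_n+m(f^t,4\eps_n))$ for \emph{every} $t$ in this interval. Hence $\int F_{n,\xi}(f^t)\,dt\le2C_0$, and so $\sup_n\E F_{n,\xi}\le2C_0\Theta(\xi,\eta)$. Lemma \ref{singular} and dominated convergence give
\begin{equation}\label{small}
\sup_n\E\,\Xi_n\to0\quad\text{as }\eta\to0.
\end{equation}
On the other hand, for $f\in\F_R$, Lemma \ref{regular} gives $m(f,\eps_n)\le C_{R,\eta}\eps_n+\Xi_n(\eps_n+m(f,\eps_{n-1}))$, that is,
\[
k_n\le C_{R,\eta}+\Xi_n(1+4k_{n-1}).
\]
Let $\mathcal B=\{f\in\F_R:k_n(f)\to\infty\}$. For $f\in\mathcal B$ it follows that $\Xi_n\ge k_n/(10k_{n-1})$ for all $n>n_0$, where $n_0$ depends on $f$ and $\eta$. By the inequality between the arithmetic and geometric means, for large $j$,
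\[
\frac1{j-n_0}\sum_{n=n_0+1}^j\Xi_n\ge\frac1{10}\Big(\frac{k_j}{k_{n_0}}\Big)^{1/(j-n_0)}\ge\frac1{10}.
\]
Thus $\liminf_jj^{-1}\sum_{n=1}^j\Xi_n\ge1/10$ on $\mathcal B$. Fatou's lemma yields $\PP(\mathcal B)\le10\sup_n\E\,\Xi_n$. As $\mathcal B$ does not depend on $\eta$, \eqref{small} shows that $\PP(\mathcal B)=0$.

\emph{Step 3: from a sequence of levels to all levels.} Let $\F'_R=\{f\in\F_R:\liminf_nk_n(f)<R\}$. By Step 2, the sets $\F_R'$, $R\in\mathbb N$, cover $\{p(f)\ne0\}$ up to a $\PP$-null set.

Consider again a line $f^t$. Suppose that $f^t\in\F'_R$ and that $\phi$ is differentiable at $t$. Then $m(f^t,4\eps)\le4R\eps$ along a sequence $\eps\to0$. For these $\eps$ and $t'=t+2C_0(1+4R)\eps$, \eqref{line} forces $\phi(t')-\phi(t)>2\eps$. Hence $\phi'(t)\ge1/C_R$, where $C_R=C_0(1+4R)$. Consequently, for all $\eps>0$,
\[
\big|\{t:f^t\in\F_R',\ |\phi(t)|\le\eps\}\big|\le C_R\int_{\{|\phi|\le\eps\}}\phi'\,dt\le2C_R\eps .
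\]
Lemma \ref{singular} now gives
\begin{equation}\label{density}
\PP\big(f\in\F_R'\cap\Sigma(\xi,1),\ |U_{p(f)}(\xi)|\le\eps\big)\le C\eps r^{-9/10}\quad\text{for all }\eps>0.
\end{equation}
In each chart, $|\varphi_f|\le\eps$ implies $|U_{p(f)}|\le C\eps/X_N$. For fixed $X_N$ we apply \eqref{density} and Lemma \ref{regular}, with $\eta=1$, at this level. Integration in $X_N$ gives
\[
\E\Big[\mathbf 1_{\F'_R}\,\big|\{|\varphi_f|\le\eps\}\big|\Big]\le C\int_0^1\min\{1,\eps/X_N\}\,dX_N\le C\eps|\log\eps|
\]
for $\eps\le\frac12$. Therefore $\sum_nn^{-3}2^n|\{|\varphi_f|\le2^{-n}\}|$ is almost surely finite on $\F_R'$. This implies \eqref{meas}.
\end{proof}

A Borel set $\mathcal T\subset V$ is \emph{prevalent} if some Borel probability measure on $V$ gives full measure to all its translates \cite{Chr,HSY}. Prevalent sets are dense and are stable under countable intersections. In finite dimensions they are the sets of full Lebesgue measure.

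\begin{theorem}\label{aeball}
Fix $y_0\in V$, $a<b$ and $\alpha\ge0$. There is a Borel set $\mathcal T\subset V$ such that $y_1+W\in\mathcal T$ almost surely for every $y_1\in V$ and $\varsigma>0$, so that $\mathcal T$ is prevalent, and such that the following holds. For every $y_\Omega\in\mathcal T$ and almost every $\lambda$ satisfying $(A1)$, $\Lambda$ is differentiable at $T_*$, and
\begin{equation}\label{good}
\Lambda'(T_*)<0,\qquad\big|\{\xi\in Q_{T_*}:|\varphi_*(\xi)|\le\eps\}\big|\le C\eps|\log\eps|^3\quad(0<\eps\le\tfrac12).
\end{equation}
\end{theorem}

\begin{proof}
Call $(y_\Omega,T)$ bad if, for the function $f$ in \eqref{dist}, $p(f)\neq0$ and \eqref{meas} fails for every $C$. Since $p(f)$ depends continuously on $(y_\Omega,T)$, the bad pairs form a Borel set. Let $\mathcal T$ consist of those $y_\Omega$ whose bad times form a Lebesgue null set. Theorem \ref{measure}, the symmetry of $W$ and Fubini's theorem show that $y_1+W\in\mathcal T$ almost surely.

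Let $y_\Omega\in\mathcal T$. Let $\mathcal Z$ be the set of times which are bad, or at which $\Lambda'$ vanishes or does not exist. Since $\Lambda$ is locally Lipschitz, $|\Lambda(\mathcal Z)|\le\int_{\mathcal Z}|\Lambda'|\,dT=0$. If $\lambda\notin\Lambda(\mathcal Z)$, then $T_*\notin\mathcal Z$. Finally, $\Lambda'(T_*)\le0$ because $\Lambda>\lambda$ on $(0,T_*)$.
\end{proof}

\section{Finite element approximation of $(P'')$}

We use the scheme of \cite{KK} under the following assumption.

\medskip
\noindent$(A2)$\quad The triangulations form a quasi-uniform family with mesh size $h$. They cover convex polytopes $\Omega_h\subset\Omega$ and have their boundary nodes on $\Gamma$. The partition $0=s_0<\dots<s_{N_\tau}=1$ is arbitrary.
\medskip

Put $I_j=(s_{j-1},s_j]$, $\tau_j=|I_j|$, $\tau=\max_j\tau_j$ and $\sigma=(\tau,h)$. We abbreviate
\[
\beta=\tau+h^2,\qquad\delta=\beta|\log\beta|,\qquad\varrho=\tau^{2/3}+h,\qquad\ell=|\log\varrho|.
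\]
We always take $\tau$ and $h$ small, and then $\delta\le C\varrho^{3/2}\ell$. Constants may depend on all the data, including $y_\Omega$ and $\lambda$, but not on $\sigma$.

\subsection{The discrete state equation}

Let $V_h$ be the space of continuous piecewise linear functions on $\Omega_h$. Let $Y_h$ consist of those that vanish on $\partial\Omega_h$, extended by zero. Denote by $P_h$ the $L^2$-projection onto $Y_h$ and by $A_h$ the Galerkin approximation of $A$ on $Y_h$. For $v\in\U$, the discrete state $\zeta_\sigma(T,v)$ equals $\zeta^j$ on $I_j$, where
\[
\zeta^j-\zeta^{j-1}+T\tau_jA_h\zeta^j=TP_h\int_{I_j}v\,ds,\qquad\zeta^0=P_hy_0.
\]
With the self-adjoint operators $S_{nj}=\prod_{i=j}^n(1+T\tau_iA_h)^{-1}P_h$, this means
\begin{equation}\label{dduh}
\zeta^n=S_{n1}y_0+T\sum_{j=1}^nS_{nj}\int_{I_j}v\,ds.
\end{equation}
We use the classical estimates \cite[Chapters 1--3]{Thomee}
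\begin{equation}\label{thomee}
\begin{aligned}
\|(A_h^{-1}P_h-A^{-1})\psi\|&\le Ch^2\|\psi\|,\\
\|(e^{-tA_h}P_h-S(t))\psi\|&\le Ch^2\min\{t^{-1}\|\psi\|,\|A\psi\|\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{state}
Assume $(A2)$ and let $0<T\le T_1$. For $j\le n$, $s\in\overline{I_n}$, $s'\in\overline{I_j}$ with $t:=T(s-s')\ge0$, and $i\in\{0,1,2\}$,
\begin{equation}\label{kernel}
\|(S_{nj}-S(t))\psi\|\le C\beta(\beta+t)^{i/2-1}\|A^{i/2}\psi\|.
\end{equation}
Moreover, for $v\in\U$ and $0<s\le1$,
\begin{equation}\label{stateerr}
\|\zeta_\sigma(T,v)(s)-\zeta(T,v)(s)\|\le C\delta+C\beta(\beta+Ts)^{-1/2}.
\end{equation}
The constants depend on $T_1$ but not on $T$ or $v$.
\end{lemma}

\begin{proof}
Let $t_1=T(s_n-s_{j-1})$ and $k=T\max_{j\le i\le n}\tau_i\le t_1$. Concavity of the logarithm gives, for $\mu>0$,
\[
0\le\prod_{i=j}^n(1+T\tau_i\mu)^{-1}-e^{-t_1\mu}\le(1+k\mu)^{-t_1/k}-e^{-t_1\mu}\le Ck\min\{t_1^{-1},\mu\}.
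\]
For the last step, bound the difference by $\frac12kt_1\mu^2e^{-t_1\mu/2}$ if $k\mu\le1$, and by $2^{-t_1/k}$ otherwise. Combine this with \eqref{thomee} and $t\le t_1\le t+2k$. We obtain \eqref{kernel} for $i=0$. We also obtain it for $i=2$, after replacing $P_h\psi$ by $A_h^{-1}P_hA\psi$ at the cost $Ch^2\|A\psi\|$. The case $i=1$ follows by interpolation.

Now subtract \eqref{duh} from \eqref{dduh}. Use $i=1$ for $y_0$ and $i=0$ for $v$. The part of $I_n$ beyond $s$ contributes at most $C\tau$. This gives \eqref{stateerr}.
\end{proof}

\subsection{The discrete control problem}

Let $\U_\sigma$ be the set of $v\in\U$ which agree on each $\Omega_h\times I_j$ with an element of $V_h$. The values outside $\Omega_h$ do not enter the discrete state equation and may be chosen arbitrarily in $[a,b]$. The discrete problem is
\[
(P''_\sigma)\qquad T\to\min\quad\text{s.t.}\quad T>0,\quad v\in\U_\sigma,\quad\|\zeta_\sigma(T,v)(1)-y_\Omega\|\le\lambda .
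\]
In place of the quasi-interpolation used in \cite{KK}, we need an operator which preserves the bounds and is of second order in a weak norm.

\begin{lemma}\label{proj}
Assume $(A2)$. There is a continuous affine map $\Pi_h$ on $L^2(\Omega)$ such that, whenever $a\le u\le b$,
\[
\Pi_hu|_{\Omega_h}\in V_h,\qquad a\le\Pi_hu\le b,\qquad\|A^{-1}(\Pi_hu-u)\|\le Ch^2 .
\]
\end{lemma}

\begin{proof}
Extend $u$ by the value $a$ to $\R^N$. Let $\tilde u=\rho*u$, where $\rho$ is the probability density proportional to $e^{-|x|/(Kh)}$ and $K$ is chosen below. Let $\widetilde P_h$ be the $L^2(\Omega_h)$-projection onto $V_h$. Put $\Pi_hu=\widetilde P_h\tilde u$ in $\Omega_h$ and $\Pi_hu=\tilde u$ elsewhere.

On quasi-uniform meshes the projection decays exponentially \cite{DDW}:
\[
|\widetilde P_hF(x)|\le Ch^{-N}\int_{\Omega_h}e^{-c|x-x'|/h}|F(x')|\,dx'.
\]
Each of $F=\tilde u-a$ and $F=b-\tilde u$ is the convolution of $\rho$ with a nonnegative function. Therefore $|F(x')-F(x)|\le(e^{|x-x'|/(Kh)}-1)F(x)$. Since $\widetilde P_h$ reproduces constants,
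\[
|\widetilde P_hF(x)-F(x)|\le CF(x)\int_{\R^N}e^{-c|x'|}\big(e^{|x'|/K}-1\big)\,dx'\le F(x)
\]
for a large $K$ independent of $h$. Hence $\widetilde P_hF\ge0$, which proves $a\le\Pi_hu\le b$.

Let $\psi\in H^2(\Omega)\cap V$. Then
\[
|(\Pi_hu-\tilde u,\psi)|\le C\|\widetilde P_h\psi-\psi\|_{L^2(\Omega_h)}\le Ch^2\|A\psi\|.
\]
The second derivatives of the zero extension of $\psi$ are measures of total variation at most $C\|A\psi\|$. As $\rho$ is even and has second moments $O(h^2)$,
\[
|(\tilde u-u,\psi)|\le C\|\rho*\psi-\psi\|_{L^1(\R^N)}\le Ch^2\|A\psi\|.\qedhere
\]
\end{proof}

Let $P_\tau$ denote averaging over the intervals $I_j$. For $v\in\U$ we have $\Pi_hP_\tau v\in\U_\sigma$, and this control has the same discrete state as $\Pi_hv$. Lemma \ref{proj} gives $\|S(t)(\Pi_hv-v)(s)\|\le C\min\{1,h^2/t\}$. With \eqref{duh} and \eqref{stateerr} we conclude that
\begin{equation}\label{recovery}
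\|\zeta_\sigma(T,\Pi_hP_\tau v)(1)-\zeta(T,v)(1)\|\le C\delta+C\beta(\beta+T)^{-1/2},\qquad0<T\le T_1.
\end{equation}

\subsection{Error estimates}

We can now state the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be bounded, convex and smooth, let $y_0\in V$, $a<b$, $\alpha\ge0$, and assume $(A2)$. Let $\mathcal T\subset V$ be the prevalent set of Theorem \ref{aeball}. For every $y_\Omega\in\mathcal T$ and almost every $\lambda$ satisfying $(A1)$ there are $\tau_0,h_0>0$ with the following property.

For $\tau\le\tau_0$ and $h\le h_0$, problem $(P''_\sigma)$ has globally optimal solutions, and each such solution $(\bar T_\sigma,\bar\zeta_\sigma,\bar v_\sigma)$ satisfies, with $\ell=|\log(\tau^{2/3}+h)|$,
\begin{align}
|\bar T_\sigma-T_*|&\le C\ell\,(\tau+h^2),\label{e1}\\
\|\bar v_\sigma-v_*\|_{L^q(Q_1)}&\le C\big(\ell^3(\tau^{2/3}+h)\big)^{1/q},&&1\le q<\infty,\label{e2}\\
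\|\bar\zeta_\sigma(1)-\zeta_*(1)\|&\le C\ell^{3/2}(\tau^{2/3}+h),\label{e3}\\
\|\bar\zeta_\sigma-\zeta_*\|_{L^2(Q_1)}&\le C_\vartheta(\tau^{2/3}+h)^\vartheta,&&\vartheta<\tfrac12+\tfrac2{N+2}.\label{e4}
\end{align}
The constants depend on the data but not on $\sigma$.
\end{theorem}

\begin{proof}
By Theorem \ref{aeball} we may assume \eqref{good}.

\emph{Step 1: the optimal time.} Define $\Lambda_\sigma$ as in \eqref{dist}, with $\zeta_\sigma$ and $\U_\sigma$. This function is continuous. By \eqref{stateerr} and \eqref{recovery}, $\Lambda_\sigma\to\Lambda$ uniformly on $(0,T_*+1]$, and $|\Lambda_\sigma-\Lambda|\le C\delta$ on $[T_*/2,T_*+1]$. Since $\Lambda'(T_*)<0$ and $\Lambda>\lambda$ on $[0,T_*)$, there is $c>0$ such that
\[
\Lambda(T)\ge\lambda+c(T_*-T)\ \text{ on }(0,T_*],\qquad
\Lambda(T)\le\lambda-c(T-T_*)\ \text{ on }[T_*,T_*+c].
\]
Hence $\bar T_\sigma=\min\{T>0:\Lambda_\sigma(T)\le\lambda\}$ exists for small $\sigma$, and $|\bar T_\sigma-T_*|\le C\delta$. This is \eqref{e1}.

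Moreover $\Lambda_\sigma(\bar T_\sigma)=\lambda$, so $\bar v_\sigma$ minimizes the distance to $y_\Omega$ at time $\bar T_\sigma$. Let $B_\sigma$ be the linear part of $v\mapsto\zeta_\sigma(\bar T_\sigma,v)(1)$, and let $p_\sigma=\bar\zeta_\sigma(1)-y_\Omega$. Then
\begin{equation}\label{VI}
\big(p_\sigma,B_\sigma(v-\bar v_\sigma)\big)\ge0\quad\text{for all }v\in\U_\sigma.
\end{equation}

\emph{Step 2: growth.} Let $\Phi=B^*p_*$, that is, $\Phi(x,s)=T_*\varphi_*(x,T_*(1-s))$. By \eqref{bang},
\[
G(v):=\int_{Q_1}\Phi\,(v-v_*)=\int_{Q_1}|\Phi|\,|v-v_*|\quad\text{for }v\in\U.
\]
Splitting $Q_1$ at the level $|\Phi|=T_*\varrho$ and using \eqref{good}, we get
\begin{equation}\label{growth}
\|v-v_*\|_{L^1(Q_1)}\le C\big(G(v)/\varrho+\varrho\ell^3\big).
\end{equation}
The same bound holds for $\|v-v_*\|^2_{L^2(Q_1)}$. Since $\delta\le C\varrho^{3/2}\ell$, Young's inequality shows that for every $C_1$ there is $C$ with
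\begin{equation}\label{absorb}
C_1\delta\|v-v_*\|_{L^2(Q_1)}\le\tfrac12G(v)+C\varrho^2\ell^3\quad\text{for all }v\in\U.
\end{equation}

\emph{Step 3: a comparison control.} As $p_*\in V$, both $\partial_s\Phi$ and $A\Phi$ belong to $L^2(Q_1)$. Thus
\[
G(P_\tau v_*)=\int_{Q_1}(\Phi-P_\tau\Phi)(P_\tau v_*-v_*)\le C\tau\|P_\tau v_*-v_*\|_{L^2(Q_1)},
\]
and \eqref{absorb} gives $G(P_\tau v_*)\le C\varrho^2\ell^3$. For $\hat v=\Pi_hP_\tau v_*\in\U_\sigma$, Lemma \ref{proj} then yields
\begin{equation}\label{Ghat}
G(\hat v)\le G(P_\tau v_*)+Ch^2\|A\Phi\|_{L^2(Q_1)}\le C\varrho^2\ell^3 .
\end{equation}

\emph{Step 4: the control and the terminal state.} From \eqref{recovery}, \eqref{kernel} with $i=1$, \eqref{e1} and the Lipschitz dependence on $T$, we have
\[
\|B_\sigma(\hat v-\bar v_\sigma)-(p_*-p_\sigma)\|\le C\delta,\qquad\|B_\sigma^*p_*-\Phi\|_{L^2(Q_1)}\le C\delta .
\]
Insert $v=\hat v$ in \eqref{VI} and write $p_\sigma=p_*+(p_\sigma-p_*)$. This gives
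\[
0\le G(\hat v)-G(\bar v_\sigma)+C\delta\|\hat v-\bar v_\sigma\|_{L^2(Q_1)}-\tfrac12\|p_\sigma-p_*\|^2+C\delta^2.
\]
Apply \eqref{absorb} to $\hat v$ and $\bar v_\sigma$ and use \eqref{Ghat}. We obtain
\[
G(\bar v_\sigma)+\|p_\sigma-p_*\|^2\le C\varrho^2\ell^3 .
\]
This contains \eqref{e3}. With \eqref{growth} it gives \eqref{e2} for $q=1$. The other values of $q$ follow because $|\bar v_\sigma-v_*|\le b-a$.

\emph{Step 5: the state.} By \eqref{stateerr} and \eqref{e1},
\begin{equation}\label{split}
\|\bar\zeta_\sigma-\zeta(T_*,\bar v_\sigma)\|_{L^2(Q_1)}\le C\delta.
\end{equation}
The function $|\zeta(T_*,\bar v_\sigma)-\zeta_*|$ is bounded by the space-time convolution of $|\bar v_\sigma-v_*|$ with a Gauss kernel. This kernel belongs to $L^k(\R^N\times(0,1))$ for $1\le k<1+2/N$. By Young's convolution inequality,
\[
\|\zeta(T_*,\bar v_\sigma)-\zeta_*\|_{L^2(Q_1)}\le C_q\|\bar v_\sigma-v_*\|_{L^q(Q_1)}\quad\text{if }\ \tfrac12\le\tfrac1q<\tfrac12+\tfrac2{N+2}.
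\]
Choosing $1/q>\vartheta$ in \eqref{e2} proves \eqref{e4}.
\end{proof}

\begin{corollary}
In the situation of Theorem \ref{main}, the controls $w_*=v_*-\alpha\zeta_*$ and $\bar w_\sigma=\bar v_\sigma-\alpha\bar\zeta_\sigma$ for $(P)$, written on $Q_1$, satisfy
\[
\|\bar w_\sigma-w_*\|_{L^1(Q_1)}\le C\ell^3(\tau^{2/3}+h).
\]
If $y_0$ is also bounded, then for every $q>1+N/2$,
\[
\|\bar\zeta_\sigma-\zeta_*\|_{L^\infty(Q_1)}\le\|\bar\zeta_\sigma-\zeta(\bar T_\sigma,\bar v_\sigma)\|_{L^\infty(Q_1)}+C_q(\tau^{2/3}+h)^{1/q}.
\]
\end{corollary}

\begin{proof}
The convolution in Step 5 is bounded on $L^1(Q_1)$, so the first estimate follows from \eqref{e2} and \eqref{split}. It is also bounded from $L^{q_1}(Q_1)$ to $L^\infty(Q_1)$ for $1+N/2<q_1<q$. Together with \eqref{e1}, \eqref{e2} and the Lipschitz dependence on $T$, this gives the second estimate.
\end{proof}

The first term on the right of the last estimate is the error of the state scheme for a given bounded control. It is estimated in \cite[Lemma 3.1]{KK} under further conditions on $y_0$ and the meshes.

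\subsection{Sharpness}

The exponent $1$ in \eqref{meas} cannot be raised. Indeed, $|\varphi_f(x,r)|\le Cd(x)$ for $r\ge T/2$, so the measure is always at least $c\eps$.

Nor can the exceptional set in Theorem \ref{measure} be removed. Every $\psi\in V\setminus\{0\}$ equals $p(f)$ for $f=\psi+M\int_0^TS(r)\sign(S(r)\psi)\,dr\in V$. If $\psi$ vanishes on a ball, then $|\varphi_f|\le Ce^{-c/r}$ on a smaller ball, and the measure is at least $c/|\log\eps|$.

Finally, when $\tau\le Ch^{3/2}$ and $v_*$ is not constant, the $L^1$-estimate in \eqref{e2} is optimal up to the logarithm.

\begin{proposition}
Assume $(A1)$ and $(A2)$, and suppose that $v_*$ is not constant. Then there is $c>0$ such that $\|v-v_*\|_{L^1(Q_1)}\ge ch$ for all small $h$ and all $v\in\U_\sigma$.
\end{proposition}

\begin{proof}
The function $\varphi_*$ takes both signs. Since $S(t)$ preserves positivity, so does $\varphi_*(\cdot,r)$ for all small $r$. Hence there are an interval $I$, a closed ball $O\subset\Omega$ and a translate $O+e\subset\Omega$ such that $v_*=a$ on $O\times I$ and $v_*=b$ on $(O+e)\times I$. For small $h$ the convex hull of the two balls lies in $\Omega_h$, where $v(\cdot,s)$ has Lipschitz constant at most $C/h$.

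Let $F=|v-v_*|$, with $v_*$ taking only the values $a$ and $b$, and let $(x,s)\in O\times I$. Either $F(\cdot,s)\ge(b-a)/3$ at $x$ or at $x+e$, or $v(\cdot,s)$ crosses the middle third of $[a,b]$ along the segment between these points. In the second case $F\ge(b-a)/3$ on a part of the segment of length at least $ch$. In both cases
\[
F(x,s)+F(x+e,s)+\int_0^1F(x+te,s)\,dt\ge ch.
\]
Integration over $O\times I$ gives the claim.
\end{proof}

\end{document}
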